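\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\def\x{\mathbf{x}}
\def\z{\mathbf{z}}
\def\q{\mathbf{q}}
\def\g{\mathbf{g}}
\def\e{\mathbf{e}}
\def\w{\mathbf{w}}
\def\bu{\mathbf{u}}
\def\bv{\mathbf{v}}
\def\W{\mathbf{W}}
\def\U{\mathbf{U}}
\def\G{\mathbf{G}}
\def\E{\mathbb{E}}
\def\I{\mathbb{I}}
\def\F{\mathcal{F}}
\def\Reg{\mathcal{R}}

\begin{document}

\title{Majoritron: Near-Optimal Hinge Loss Regret under Delayed Bandit Feedback without an Exploration Parameter}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we study the hinge loss regret of learning $K$-class linear classifiers from bandit feedback that arrives after unknown delays $d_1,\dots,d_T$. The Delaytron algorithm of Manwani and Agarwal predicts at random with probability $\gamma$. Its regret bound is $\mathcal{O}\big(B\sqrt{(K/\gamma)(T+\sum_t d_t)}\big)$, where $B$ bounds the norm of the comparator times the norm of the examples. We give an algorithm, \emph{Majoritron}, which always predicts a label of highest score and has regret $\tilde{\mathcal{O}}\big(B\sqrt{KT+\sum_t d_t}\big)$ in any dimension. Thus $\gamma$ disappears, and $K$ no longer multiplies the delays. Any round, including one whose feedback is missing, can be removed from the sum at a constant cost. If the delays are at most $d$ and the comparator has loss $L$, the regret is also $\tilde{\mathcal{O}}\big(B\sqrt{(K+d)L}+B^2(K+d)\big)$, which does not depend on $T$. The algorithm is not given $T$, $B$, $L$ or the delays. For equal delays, we prove that both bounds are optimal up to logarithmic factors. Majoritron chooses its scores after seeing the example, and we do not claim that it runs in polynomial time. The first of these features is necessary: an algorithm that fixes its weight matrix beforehand and predicts a label of highest score has regret $\Omega(T^{2/3})$.
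\end{abstract}

\begin{IEEEkeywords}
Online learning, multiclass classification, bandit feedback, delays, hinge loss, chaining.
\end{IEEEkeywords}

\section{Introduction}
In multiclass classification with bandit feedback, the learner is told only whether its prediction was right. Banditron \cite{kakade08} makes $\mathcal{O}(T^{2/3})$ more mistakes than the hinge loss of the best linear classifier. Rates of order $\sqrt{T}$ against other surrogate losses are obtained in \cite{soba,foster18}. Gaptron \cite{gaptron,gappletron} achieves $\mathcal{O}(K\sqrt{T})$ against several losses, including the hinge loss. Inefficient algorithms in \cite{daniely} make $\tilde{\mathcal{O}}(KB^2)$ mistakes on separable data and $\tilde{\mathcal{O}}(B\sqrt{KT})$ excess mistakes in general. These $\sqrt T$ results charge the learner only for its mistakes. Hinge loss regret is more demanding, because the learner and the comparator are charged the same loss. Running EXP4 \cite{auer} on a grid of matrices gives a $\sqrt T$ rate for it, but with a factor polynomial in the dimension. The chaining analysis of contextual bandits in \cite{fk18} is free of the dimension, but gives $T^{2/3}$ for linear classes.

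In applications such as advertising, many predictions must be made before the feedback on an earlier one returns. Fixed delays under full information are studied in \cite{weinberger}, and a regret of $\mathcal{O}(\sqrt{\sum_t d_t})$ for convex losses is shown in \cite{quanrud}. For multi-armed bandits, rounds with long delays can be skipped at a constant cost each \cite{thune,zimmert}. The same holds in online convex optimization \cite{ryabchenko}. Finer bounds for prediction with experts are given in \cite{gatmiry} when all delays are known in advance.

Two papers are closest to ours. Manwani and Agarwal \cite{delaytron} introduced multiclass classification with delayed bandit feedback. Their main theorem, with the best step size, bounds the hinge loss regret of Delaytron on the rounds whose feedback arrives by
\begin{equation}\label{eq:old}
R\|\W\|_F\sqrt{\frac{2K}{\gamma}\Big[\frac T2+2\sum_{t\notin\mathcal{M}}d_t\Big]}.
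\end{equation}
Here $\W$ is the comparator, $R$ bounds the norm of the examples and $\mathcal{M}$ is the set of rounds with missing feedback. The rounds in $\mathcal M$ need either a bound on the loss or an extra term $|\mathcal{M}|T$ inside the bracket. The $\gamma T$ random predictions are not charged in (\ref{eq:old}). Once they are, no choice of $\gamma$ gives less than order $T^{2/3}$. Shibukawa et al.\ \cite{shibukawa} later obtained $\mathcal{O}(\sqrt{(K+d)T})$ for a fixed delay $d$, and similar bounds for variable delays. Their algorithm is efficient, and their guarantee compares the number of mistakes with a smooth loss such as the logistic loss.

As far as we know, no dimension-free bound below $T^{2/3}$ was available for the hinge loss regret when exploration is charged, even without delays. Our results are as follows, with $B=\max\{1,R\|\W\|_F\}$.
\begin{enumerate}
\item Majoritron pays for all of its exploration within its own hinge loss. For every $\W$ and every set $Q$ of rounds, its regret is
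\[
\mathcal{O}\Big(B\sqrt{\ln K}\,\ln(3T)\sqrt{KT+\textstyle\sum_{t\notin Q}d_t}+|Q|\Big)
\]
(Theorem~\ref{thm:main}). The choice $Q=\mathcal{M}$ handles missing feedback with no assumption on the losses.
\item For the same algorithm, the loss of the comparator can replace the horizon (Theorem~\ref{thm:small}).
\item For equal delays, no algorithm improves either bound by more than logarithmic factors (Theorem~\ref{thm:lower}).
\item Algorithms that fix a weight matrix before seeing the example cannot avoid the dependence on $\gamma$ (Theorem~\ref{thm:proper}). They can still obtain the other two improvements, additive delays and dependence on the comparator's loss, at the computational cost of Delaytron (Theorem~\ref{thm:ogd}).
\end{enumerate}

The main new ingredient is the prediction rule of Section~\ref{sec:rule}. It reduces the problem to one with linear gains whose second moment is $\mathcal{O}(K)$ rather than $\mathcal{O}(K/\gamma)$. The other ingredients have known origins. Predicting at random when the classifier is unsure appears in \cite{beyg19,gaptron}. Our multiplicative update is a delayed form of Prod \cite{prod}, mixed over learning rates as in \cite{squint} and with skipping as in \cite{thune}. We read it as betting \cite{coin} and add the bets as in \cite{cutkosky}. Learning a function through its increments across scales is algorithmic chaining \cite{gaillard,cbggg,liautaud}. Comparing a Gaussian prior with a Gaussian centered at the comparator follows \cite{kakadeng}.

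\section{Proposed Approach: Majoritron}
Let $K\ge2$. In round $t$, the learner sees $\x_t\in\mathbb{R}^p$ with $\|\x_t\|_2\le R$. It chooses scores $\z_t\in\mathbb{R}^K$ and predicts $\tilde y_t\in[K]$. The bit $\I[\tilde y_t=y_t]$, marked with $t$, is delivered at the start of round $t+d_t$. The delays $d_t\in\{1,2,\dots\}\cup\{\infty\}$ are fixed in advance and unknown. The example $(\x_t,y_t)$ may be any function of the predictions and feedback of the rounds delivered so far. Fixed sequences are a special case, and a randomized environment is handled by conditioning on its randomness.

The multiclass hinge loss of a score vector is
\[
l_H(\z,y)=\max\Big\{0,\;1-z(y)+\max_{k\ne y}z(k)\Big\}.
\]
If $\tilde y_t$ maximizes $\z_t$, then $\I[\tilde y_t\ne y_t]\le l_H(\z_t,y_t)$. So our bounds on the hinge loss also bound the number of mistakes. Our scores can be written as $\W_t\x_t$ with $\W_t=\z_t\x_t^\top/\|\x_t\|_2^2$, and they vanish when $\x_t=\mathbf 0$. We thus use the same loss as \cite{delaytron}, but allow $\W_t$ to depend on $\x_t$.

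Write $\e_k$ for the $k$-th unit vector, $\mathbf 1$ for the vector of ones and $(\cdot)^+$ for the entrywise positive part. Define $\bv(y)=2\e_y-\mathbf 1$, and define $\pi:\mathbb{R}^K\to[0,1]^K$ by
\[
\pi(\z)(k)=\min\Big\{1,\;\big(z(k)-\max_{i\ne k}z(i)\big)^+\Big\}.
\]
We think of $\pi(\z)$ as a vote for the top label, weighted by its margin. A vector of votes $\q$ gains $\langle\q,\bv(y)\rangle$ when the label is $y$.

\subsection{From Votes to a Prediction}\label{sec:rule}
In each round the algorithm forms a vector of votes $\q_t\in\mathbb{R}^K$, whose entries may be negative. Let
\[
c_t=\max_{k\in[K]}\langle\q_t^+,\bv(k)\rangle,
\]
and let $a_t$ be the smallest maximizer. Then $c_t>0$ exactly when $a_t$ holds a strict majority of the positive votes. We set
\begin{equation}\label{eq:predict}
(\z_t,\tilde y_t)=\begin{cases}
(\min\{1,c_t\}\,\e_{a_t},\;a_t)&\text{if }c_t>0,\\
(\mathbf 0,\;\omega_t)&\text{if }c_t\le0,
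\end{cases}
\end{equation}
where $\omega_1,\omega_2,\dots$ are independent and uniform on $[K]$. In both cases $\tilde y_t$ maximizes $\z_t$.

Put $\alpha_t=0$ if $c_t\ge1$ and $a_t=y_t$, and $\alpha_t=1$ otherwise. Define
\begin{equation}\label{eq:gain}
\bu_t=\begin{cases}
\bv(a_t)&\text{if }c_t>0,\ \tilde y_t=y_t,\\
-\bv(a_t)&\text{if }c_t>0,\ \tilde y_t\ne y_t,\\
2K\,\I[\tilde y_t=y_t]\,\e_{\tilde y_t}-\mathbf 1&\text{if }c_t\le0,
\end{cases}
\qquad
g_t(k)=\begin{cases}\alpha_tu_t(k)&\text{if }q_t(k)\ge0,\\ \alpha_t&\text{if }q_t(k)<0.\end{cases}
\end{equation}
Both $\alpha_t$ and $\g_t$ can be computed when the feedback of round $t$ arrives.

When the majority label is wrong, (\ref{eq:gain}) credits every other label as though it were right. This costs the learner nothing, because its score $c_t$ already counts each dissenting vote against $a_t$. When there is no majority, the positive votes gain at most zero for every label. Zero scores are then at least as good, and the learner can sample uniformly.

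\subsection{Forming the Votes}
Let $\Xi$ be a $K\times p$ matrix of independent standard normal entries. For $j\ge0$, let $\sigma_j=2^{-j}/(R\sqrt{24\ln K})$, and let $\nu_j$ be the law of $\sigma_j\Xi$. For $\U\in\mathbb{R}^{K\times p}$, define
\[
f_0(\U,\x)=\pi(\U\x),\qquad
f_j(\U,\x)=2^j\Big(\pi(\U\x)-\E_\Xi\,\pi\big((\U+\sqrt3\,\sigma_j\Xi)\x\big)\Big)\quad(j\ge1).
\]

Let $\mathcal{T}=\{K,2K,4K,\dots\}$. We keep one \emph{bettor} for each triple $(j,\tau,\U)$ with $\tau\in\mathcal{T}$. It has learning rate $\eta_\tau=1/(8\tau)$ and waits at most $\tau$ rounds for any feedback. In round $t$, it is still waiting for the rounds in
\[
O_t^\tau=\{s<t:\ s+\min\{d_s,\tau\}>t\}.
\]
Let $m_t^\tau=|O_t^\tau|$, and note that $m_t^\tau<\tau$. Round $s$ multiplies the wealth of the bettor by
\begin{equation}\label{eq:factor}
\phi_s^{j,\tau}(\U)=\begin{cases}
1+\eta_\tau\langle f_j(\U,\x_s),\g_s\rangle-3\eta_\tau^2m_s^\tau\alpha_s&\text{if }d_s\le\tau,\\
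1-2\eta_\tau&\text{if }d_s>\tau.
\end{cases}
\end{equation}
This factor is known at the start of round $s+\min\{d_s,\tau\}$. The weights $b_{j,\tau}=2^{-j}K/\tau$ sum to $4$, and the votes are
\begin{equation}\label{eq:votes}
\q_t=\sum_{j\ge0}\sum_{\tau\in\mathcal{T}}b_{j,\tau}\,\eta_\tau\int\tilde Z_t^{j,\tau}(\U)\,f_j(\U,\x_t)\,\nu_j(d\U),
\qquad
\tilde Z_t^{j,\tau}(\U)=\prod_{s<t,\ s\notin O_t^\tau}\phi_s^{j,\tau}(\U).
\end{equation}
We show below that $\|f_j\|_1\le1$ and that all factors lie in $[1/2,5/4]$. Hence the series converges absolutely, and sums, integrals and expectations may be interchanged. Algorithm~\ref{alg} collects the steps.

\begin{algorithm}[h]
\caption{Majoritron}\label{alg}
\textbf{Input}: $K$, $R$
\begin{algorithmic}[1]
\FOR{$t=1,2,\dots$}
\STATE For each $s$ with $s+d_s=t$, read $\I[\tilde y_s=y_s]$ and compute $\alpha_s$ and $\g_s$ by (\ref{eq:gain}).
\STATE Observe $\x_t$ and form $\q_t$ by (\ref{eq:factor}) and (\ref{eq:votes}).
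\STATE Output $\z_t$ and $\tilde y_t$ by (\ref{eq:predict}).
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Analysis}
Fix a horizon $T$ and a comparator $\W\in\mathbb{R}^{K\times p}$. The regret is
\[
\Reg(T)=\E\sum_{t=1}^T\big[l_H(\z_t,y_t)-l_H(\W\x_t,y_t)\big].
\]
We bound the larger quantity $\hat L-L$, in which the loss of the comparator is truncated:
\[
\hat L=\E\sum_{t=1}^Tl_H(\z_t,y_t),\qquad L=\E\sum_{t=1}^T\min\{2,\,l_H(\W\x_t,y_t)\}.
\]
We also write $B=\max\{1,R\|\W\|_F\}$, $H=12B^2\ln K$ and $N=\E\sum_{t\le T}\alpha_t$. Note that $H\ge8$.

Let $\F_t$ be the $\sigma$-field generated by $\{\omega_s:s+d_s\le t\}$. By induction, $\x_t$, $y_t$, $\q_t$, $\z_t$ and $\alpha_t$ are $\F_t$-measurable, and $\g_t$ is a function of these and of $\omega_t$. Let $\bar\g_t=\E[\g_t\mid\F_t]$. The first two lemmas express the comparator through the functions $f_j$.

\begin{lemma}\label{lem:pi}
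For all $\z,\boldsymbol\xi\in\mathbb{R}^K$ and $y\in[K]$,
\[
1-\langle\pi(\z),\bv(y)\rangle\le\min\{2,l_H(\z,y)\},\qquad
\|\pi(\z+\boldsymbol\xi)-\pi(\z)\|_1\le\max_k\xi(k)-\min_k\xi(k).
\]
\end{lemma}
\begin{proof}
Let $h$ maximize $\z$ and let $\delta=\min_{i\ne h}(z(h)-z(i))$. Then $\pi(\z)=\min\{1,\delta\}\e_h$. If $y=h$, the left side of the first inequality is $1-\min\{1,\delta\}=l_H(\z,y)$. Otherwise it is $1+\min\{1,\delta\}$, while $l_H(\z,y)=1+z(h)-z(y)\ge1+\delta$.

Define $h'$ and $\delta'$ in the same way for $\z+\boldsymbol\xi$. If $h'=h$, the distance is at most $|\delta-\delta'|$, and each difference $z(h)-z(i)$ changes by at most $\max_k\xi(k)-\min_k\xi(k)$. If $h'\ne h$, the distance is at most
\[
\delta+\delta'\le\big(z(h)-z(h')\big)+\big(z(h')+\xi(h')-z(h)-\xi(h)\big)=\xi(h')-\xi(h).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:chain}
Let $\mu_j$ be the law of $\W+\sigma_j\Xi$, and let $\|\x\|_2\le R$. Then $\|f_j(\U,\x)\|_1\le1$ for all $j$ and $\U$. Moreover, $\mathrm{KL}(\mu_j\|\nu_j)\le4^jH$, and
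\[
\pi(\W\x)=\sum_{j\ge0}2^{-j}\int f_j(\U,\x)\,\mu_j(d\U).
\]
\end{lemma}
\begin{proof}
The entries of $\Xi\x$ are centered normal variables of variance at most $R^2$. Their expected maximum is at most $R\sqrt{2\ln K}$. By Lemma~\ref{lem:pi}, for every $\sigma>0$,
\begin{equation}\label{eq:smooth}
\big\|\pi(\U\x)-\E_\Xi\,\pi((\U+\sigma\Xi)\x)\big\|_1\le\sigma R\sqrt{8\ln K}.
\end{equation}
Taking $\sigma=\sqrt3\sigma_j$ gives $\|f_j\|_1\le1$ for $j\ge1$. For $j=0$, the vector $\pi(\U\x)$ has at most one nonzero entry. The divergence equals $\|\W\|_F^2/(2\sigma_j^2)\le4^jH$.

Let $\pi_j=\E_\Xi\,\pi((\W+\sigma_j\Xi)\x)$. Term $0$ of the series is $\pi_0$. Since $\sigma_j^2+3\sigma_j^2=\sigma_{j-1}^2$, term $j\ge1$ is $\pi_j-\pi_{j-1}$. The series telescopes, and $\pi_j\to\pi(\W\x)$ by (\ref{eq:smooth}).
\end{proof}

The next lemma is the reduction to linear gains. It holds for any vector of votes.

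\begin{lemma}\label{lem:reduce}
In every round $t$:
\begin{enumerate}
\item[(a)] $l_H(\z_t,y_t)\le\alpha_t-\langle\q_t,\bar\g_t\rangle$;
\item[(b)] $\langle\pi(\W\x_t),\bar\g_t\rangle\ge\alpha_t-\min\{2,l_H(\W\x_t,y_t)\}$;
\item[(c)] $\|\bar\g_t\|_\infty\le\alpha_t$, $\ \|\g_t\|_\infty\le2K$ and $\E[\|\g_t\|_\infty^2\mid\F_t]\le4K\alpha_t$.
\end{enumerate}
\end{lemma}
\begin{proof}
If $\alpha_t=0$, then $\g_t=\mathbf 0$ and $l_H(\z_t,y_t)=0$, so all claims hold. Let $\alpha_t=1$ and $\bar\bu_t=\E[\bu_t\mid\F_t]$. If $c_t>0$ and $a_t\ne y_t$, then $\bar\bu_t=-\bv(a_t)$. In all other cases $\bar\bu_t=\bv(y_t)$. So $\bar\bu_t$ and $\bar\g_t$ have entries $\pm1$, and $\bar\g_t\ge\bar\bu_t\ge\bv(y_t)$ entrywise. Since $\pi\ge0$, Lemma~\ref{lem:pi} gives (b).

The negative entries of $\q_t$ are multiplied by $1$ in $\langle\q_t,\bar\g_t\rangle$. Hence $\langle\q_t,\bar\g_t\rangle\le\langle\q_t^+,\bar\bu_t\rangle$. There are three cases.
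\begin{itemize}
\item If $c_t\le0$, the loss is $1$ and $\langle\q_t^+,\bar\bu_t\rangle\le c_t\le0$.
\item If $c_t>0$ and $a_t=y_t$, then $c_t<1$ because $\alpha_t=1$. The loss is $1-c_t$ and $\langle\q_t^+,\bar\bu_t\rangle=c_t$.
\item If $c_t>0$ and $a_t\ne y_t$, the loss is $1+\min\{1,c_t\}$ and $\langle\q_t^+,\bar\bu_t\rangle=-c_t$.
\end{itemize}
Each case gives (a). Finally, $\|\g_t\|_\infty\le1$ outside an event of conditional probability at most $1/K$, and on that event $\|\g_t\|_\infty\le2K-1$. As $1+(2K-1)^2/K\le4K$, we get (c).
\end{proof}

We now analyze one bettor. Let $n_\tau=|\{t\le T:d_t>\tau\}|$ and
\[
C(\tau)=\frac1\tau\,\E\sum_{t=1}^T\alpha_t(K+m_t^\tau)+4n_\tau .
\]
Let $Z_t^{j,\tau}(\U)=\prod_{s\le t}\phi_s^{j,\tau}(\U)$. This product includes factors that the learner does not yet know, and is used only in the analysis.

\begin{lemma}\label{lem:bettor}
Fix $(j,\tau,\U)$ and omit it from the notation. Let $\bar r_t=\langle f_j(\U,\x_t),\bar\g_t\rangle$. Then
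\begin{align}
\E Z_T-1&\le\eta\,\E\sum_{t=1}^T\tilde Z_t\,\bar r_t,\label{eq:upper}\\
\frac1\eta\,\E\ln Z_T&\ge\E\sum_{t=1}^T\bar r_t-C(\tau).\label{eq:lowerZ}
\end{align}
\end{lemma}
\begin{proof}
Let $r_t=\langle f_j(\U,\x_t),\g_t\rangle$. By Lemmas~\ref{lem:chain} and~\ref{lem:reduce}, we have $|\bar r_t|\le\alpha_t$, $|\eta r_t|\le1/4$ and $\E[r_t^2\mid\F_t]\le4K\alpha_t$. Also $\eta\le1/16$ and $\eta m_t\le1/8$. So $\phi_t\in[1/2,5/4]$, and $\bar\phi_t=\E[\phi_t\mid\F_t]$ satisfies $|\bar\phi_t-1|\le2\eta$.

The product $\tilde Z_t$ is $\F_t$-measurable. For $s\in O_t\cup\{t\}$, the factor $\phi_s$ depends only on $\omega_s$ and on $\F_s$-measurable quantities. These $\omega_s$ are independent of each other and of $\F_t\supseteq\F_s$, because $s+d_s>t$. Therefore
\[
\E[Z_t-Z_{t-1}\mid\F_t]=\tilde Z_t\,\rho_t\,(\bar\phi_t-1),\qquad\text{where }\rho_t=\prod_{s\in O_t}\bar\phi_s .
\]
Only the means of the outstanding factors appear here. This is why $K$ does not multiply the delays.

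Both $\rho_t$ and $1/\rho_t$ are at least $(1-2\eta)^{m_t}\ge1-2\eta m_t\ge3/4$. Hence $1/\rho_t\le4/3$ and $|1-1/\rho_t|\le3\eta m_t$. If $d_t\le\tau$, this gives
\[
\bar\phi_t-1=\eta\bar r_t-3\eta^2m_t\alpha_t\le\eta\bar r_t/\rho_t .
\]
If $d_t>\tau$, then $\bar\phi_t-1=-2\eta\le\eta\bar r_t/\rho_t$ as well. So $\E[Z_t-Z_{t-1}\mid\F_t]\le\eta\tilde Z_t\bar r_t$. Summing over $t$, with $Z_0=1$, proves (\ref{eq:upper}).

For (\ref{eq:lowerZ}), we use $\ln(1+u)\ge u-u^2$ for $u\ge-1/2$. If $d_t\le\tau$, then
\[
(\phi_t-1)^2\le2\eta^2r_t^2+18\eta^4m_t^2\alpha_t\le2\eta^2r_t^2+\eta^2m_t\alpha_t,
\]
and so $\E[\ln\phi_t\mid\F_t]\ge\eta\bar r_t-8\eta^2\alpha_t(K+m_t)$. If $d_t>\tau$, then $\ln\phi_t\ge-3\eta\ge\eta\bar r_t-4\eta$. Sum over $t$, divide by $\eta$ and use $8\eta=1/\tau$.
\end{proof}

All our upper bounds for Majoritron follow from the next theorem.

\begin{theorem}\label{thm:master}
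Let $S\ge\max\{1,N\}$, $\lambda\ge K$ and $n\ge0$ be numbers such that $C(\tau)\le\lambda S/\tau+n$ for all $\tau\in\mathcal{T}$ with $\tau\ge\lambda$. Put
\[
\Gamma=6\sqrt{\lambda SH}\,\log_2(3S)+2n.
\]
Then $\hat L\le L+\Gamma+4$ and $N\le2L+2\Gamma+4$.
\end{theorem}
\begin{proof}
Define
\[
Y_j=\sum_{\tau\in\mathcal T}b_{j,\tau}\,\E\int Z_T^{j,\tau}\,d\nu_j,\qquad
A_j=\E\sum_{t=1}^T\int\langle f_j(\U,\x_t),\bar\g_t\rangle\,\mu_j(d\U).
\]
Integrate (\ref{eq:upper}) against $b_{j,\tau}\nu_j$ and sum over $j$ and $\tau$. By (\ref{eq:votes}) and Lemma~\ref{lem:reduce}(a),
\begin{equation}\label{eq:wealth}
\sum_{j\ge0}Y_j-4\le\E\sum_{t=1}^T\langle\q_t,\bar\g_t\rangle\le N-\hat L .
\end{equation}
By Lemma~\ref{lem:chain} and Lemma~\ref{lem:reduce}(b,c),
\begin{equation}\label{eq:A}
\sum_{j\ge0}2^{-j}A_j\ge N-L,\qquad|A_j|\le N\le S.
\end{equation}

Fix $\beta\in\{1,2\}$. We bound $Y_j$ from below in two ways. First, since $Y_j\ge0$,
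\begin{equation}\label{eq:trivial}
Y_j\ge\beta2^{-j}(A_j-S).
\end{equation}
Second, fix $\tau\in\mathcal{T}$. Jensen's inequality gives
\[
\ln\int Z_T^{j,\tau}\,d\nu_j\ge\int\ln Z_T^{j,\tau}\,d\mu_j-\mathrm{KL}(\mu_j\|\nu_j).
\]
For positive $a,b,X$ we have $bX\ge a(\ln X-\ln(a/b)+1)$. Apply this with $X=\int Z_T^{j,\tau}d\nu_j$, $b=b_{j,\tau}$ and $a=\beta2^{-j}/\eta_\tau$. Here $a/b\le8\tau^2$ and $\tau\ge2$, so $\ln(a/b)-1\le4\ln\tau$. With (\ref{eq:lowerZ}) and Lemma~\ref{lem:chain}, we get
\begin{equation}\label{eq:level}
Y_j\ge\beta2^{-j}\big(A_j-C(\tau)-8\tau(4^jH+4\ln\tau)\big).
\end{equation}

We now choose between the two bounds. Let $V=\sqrt{\lambda SH}$ and $\kappa=V/(4H)$, so that $\lambda S/\kappa=16\kappa H=4V$. Let $J$ be the number of integers $j\ge0$ with $2^{-j}\kappa\ge\lambda$. If $J\ge1$, then $\kappa^2=\lambda S/(16H)\le\kappa S/(16H)$, so $2\kappa\le S$. In that case also $2^J\le2\kappa/\lambda\le\sqrt S$. Thus $J\le\frac12\log_2S$ in all cases.

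For $j<J$, use (\ref{eq:level}) with the $\tau\in\mathcal{T}$ that lies in $[2^{-j}\kappa,2^{1-j}\kappa)$. It satisfies $\lambda\le\tau\le S$. Since $H\ge8$, we have $64\kappa\le2V$, and
\begin{align*}
2^{-j}\big(C(\tau)+8\tau(4^jH+4\ln\tau)\big)
&\le\frac{\lambda S}{\kappa}+2^{-j}n+16\kappa H+64\cdot4^{-j}\kappa\ln S\\
&\le8V+2^{-j}n+2\cdot4^{-j}V\ln S.
\end{align*}
The sum of these terms over $j<J$ is at most $4V\log_2S+2n+\frac83V\ln S\le6V\log_2S+2n$. For $j\ge J$, use (\ref{eq:trivial}). Since $2^{-J}\kappa<\lambda$, we have $\sum_{j\ge J}2^{-j}S\le2\lambda S/\kappa=8V$. The two sums add up to at most $\Gamma$. With (\ref{eq:A}), this gives $\sum_jY_j\ge\beta(N-L-\Gamma)$. By (\ref{eq:wealth}),
\[
\hat L+(\beta-1)N\le\beta(L+\Gamma)+4.
\]
The first claim is the case $\beta=1$. The second follows from the case $\beta=2$ and $\hat L\ge0$.
\end{proof}

\subsection{Case 1: Immediate Feedback}
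If all $d_t=1$, then $m_t^\tau=n_\tau=0$. Theorem~\ref{thm:master} applies with $S=T$, $\lambda=K$ and $n=0$. Since $6\sqrt{12}\le21$,
\[
\Reg(T)\le21B\log_2(3T)\sqrt{KT\ln K}+4.
\]

\subsection{Case 2: Arbitrary Delays and Missing Samples}
The following is our improvement of (\ref{eq:old}).

\begin{theorem}\label{thm:main}
Let $\|\x_t\|_2\le R$ for all $t$. For every $T$, every sequence of delays, every $\W\in\mathbb{R}^{K\times p}$ and every $Q\subseteq[T]$, Majoritron satisfies
\[
\Reg(T)\le\hat L-L\le21B\log_2(3T)\sqrt{\Big(KT+5\sum_{t\notin Q}d_t\Big)\ln K}+10|Q|+4 .
\]
\end{theorem}
\begin{proof}
Let $D=\sum_{t\in[T]\setminus Q}d_t$, which we may assume is finite. Round $s$ belongs to fewer than $\min\{d_s,\tau\}$ of the sets $O_t^\tau$. Hence both $\frac1\tau\sum_tm_t^\tau$ and $n_\tau$ are at most
\[
\sum_{s=1}^T\min\{d_s/\tau,1\}\le D/\tau+|Q|.
\]
So $C(\tau)\le(KT+5D)/\tau+5|Q|$. Apply Theorem~\ref{thm:master} with $S=T$, $\lambda=K+5D/T$ and $n=5|Q|$.
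\end{proof}

With $Q=\mathcal{M}=\{t:t+d_t>T\}$, the delays enter through the same sum as in (\ref{eq:old}), and each missing sample costs at most $10$.

\subsection{Case 3: Comparator with Small Loss}
We now use the second inequality of Theorem~\ref{thm:master}. As in the analysis of the Perceptron, it bounds the number of rounds with positive loss by comparing with a rescaled comparator.

\begin{theorem}\label{thm:small}
Let $\|\x_t\|_2\le R$ for all $t$. Fix any $T$, any $\W$ and any integer $d\ge1$. Let $n_d=|\{t\le T:d_t>d\}|$ and $\Lambda=\sqrt{\ln K}\,\ln\big(L+n_d+(K+d)B\big)$. Then Majoritron satisfies
\[
\Reg(T)\le\hat L-L\le C_0\Big(B\Lambda\sqrt{(K+d)L}+B^2\Lambda^2(K+d)+n_d\Big),
\]
where $C_0$ is an absolute constant.
\end{theorem}
\begin{proof}
Let $\lambda=K+d$, $S=\max\{1,N\}$ and $\tau\ge\lambda$. Each set $O_t^\tau$ contains fewer than $d$ rounds of delay at most $d$. Each of the other $n_d$ rounds lies in fewer than $\tau$ of these sets. Also $n_\tau\le n_d$. So $C(\tau)\le\lambda S/\tau+5n_d$.

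Put $\theta=6\sqrt{\lambda H}$, $\zeta=\log_2(3S)$ and $X=2L+20n_d+4$. Theorem~\ref{thm:master} applies with $\Gamma=\theta\zeta\sqrt S+10n_d$, and gives
\begin{equation}\label{eq:self}
S\le X+2\theta\zeta\sqrt S .
\end{equation}
Since $\zeta\le4S^{1/4}$ for $S\ge1$, we get $S\le X+8\theta S^{3/4}$. Hence $S\le\max\{2X,(16\theta)^4\}$. It follows that $\zeta=\mathcal{O}(\ln(L+n_d+\lambda B))$, and so $\theta\zeta=\mathcal{O}(B\Lambda\sqrt\lambda)$. Inequality (\ref{eq:self}) also gives $\sqrt S\le\sqrt X+2\theta\zeta$. Therefore
\[
\Gamma\le\theta\zeta\sqrt X+2\theta^2\zeta^2+10n_d\le\theta\zeta\sqrt{2L}+3\theta^2\zeta^2+15n_d+1 .
\]
The claim follows from $\hat L-L\le\Gamma+4$.
\end{proof}

In particular, suppose that $\W$ has zero hinge loss and all delays are at most $d$. Then the expected hinge loss of Majoritron over an infinite sequence is $\tilde{\mathcal{O}}(B^2(K+d))$.

\section{Lower Bound for All Algorithms}
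The construction below combines the repeated examples of \cite{daniely} with the blocks of \cite{weinberger}. The algorithm may know the delays, and its prediction need not maximize its scores.

\begin{theorem}\label{thm:lower}
Let $B\ge1$ and $p\ge T$. Suppose that all delays are at least $d$, where $d\ge1$ is an integer. For every algorithm, there are an environment and a matrix $\W$ with $R\|\W\|_F\le B$ and total loss at most $T$ such that
\[
\Reg(T)\ge\tfrac14\min\big\{T,\;B\sqrt{(K+d-2)T}\big\}.
\]
\end{theorem}
\begin{proof}
Let $n_0=K+d-2$, $n=\min\{n_0,T\}$ and $m=\lfloor T/n\rfloor$, so that $mn\ge T/2$. Draw labels $k_1,\dots,k_m$ independently and uniformly from $[K]$. The environment plays $m$ blocks. Block $i$ repeats the example $(R\e_i,k_i)$, where $\e_i\in\mathbb{R}^p$. It ends after $n$ rounds, or as soon as positive feedback for one of its rounds is delivered. Any remaining rounds have $\x_t=\mathbf 0$ and fresh uniform labels. We condition on the internal randomness of the algorithm.

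If $y$ is uniform on a set of at least two labels, then $\E\,l_H(\z,y)\ge1$ for every $\z$. To see this, take a cyclic permutation $\psi$ of the set and average $l_H(\z,y)\ge1-z(y)+z(\psi(y))$. During block $i$, at most $n-d\le K-2$ of its feedback bits have been delivered, and all of them are negative. Given what the algorithm has seen, $k_i$ is uniform on the labels not yet ruled out. So the expected loss of the algorithm is at least $1$ in every round of a block. The same holds in the remaining rounds.

Next we bound the length of block $i$. Fix $k_1,\dots,k_{i-1}$, and list the guesses that the algorithm would make in this block if all answers were negative. For $r\le n$, the block reaches its $r$-th round unless $k_i$ is among the first $(r-d)^+$ guesses. That event has probability at most $(r-d)^+/K$. This bound is nondecreasing in $r$, so its average over $r\le n$ is at most its average over $r\le n_0$, which is
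\[
\frac{(K-1)(K-2)}{2Kn_0}\le\frac12 .
\]
Thus each block has expected length at least $n/2$.

Let $\theta=\min\{1,B/\sqrt m\}$ and $\W=\frac\theta R\sum_{i\le m}\e_{k_i}\e_i^\top$. Then $R\|\W\|_F\le B$. The loss of $\W$ is $1-\theta$ in each round of a block and $1$ in each other round. The expected regret is therefore at least
\[
\tfrac12\theta mn=\tfrac12\min\big\{mn,\,B\sqrt{n\cdot mn}\big\}\ge\tfrac14\min\big\{T,\,B\sqrt{nT}\big\}.
\]
If $n=T$, the last minimum equals $T$, so $n$ may be replaced by $n_0$. By averaging, the bound holds for some fixed choice of the random labels.
\end{proof}

For $d_t\equiv d$, this matches Theorem~\ref{thm:main} up to a factor $\mathcal{O}(\sqrt{\ln K}\ln(3T))$ whenever $B\sqrt{(K+d)T}\le T$. Outside this range, the regret $T$ of zero scores is optimal up to a constant.

Both main terms of Theorem~\ref{thm:small} are also needed. For the first, take $T$ equal to the allowed loss of the comparator. For the second, take $T=n_0\lfloor B^2\rfloor$, so that $\theta=1$, and fill the remaining rounds by repeating the last example. The comparator then has zero loss, while the algorithm has expected loss at least $n_0\lfloor B^2\rfloor/2$.

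\section{Algorithms that Fix a Weight Matrix in Advance}
Delaytron chooses $\W_t$ before it sees $\x_t$ and uses the scores $\z_t=\W_t\x_t$. We show that Theorem~\ref{thm:main} is out of reach for all such algorithms when they explore rarely.

\begin{theorem}\label{thm:proper}
Let $K\ge3$ and $p=R=1$, and let the delays be arbitrary. Suppose an algorithm chooses $\W_t$ before seeing $\x_t$ and uses $\z_t=\W_t\x_t$. Suppose that, given the past, $\W_t$ and $\x_t$, it predicts each label that does not maximize $\z_t$ with probability at most $\rho\ge0$. Then there are a distribution of i.i.d.\ examples and a matrix $\W$ with $\|\W\|_F\le\sqrt2$ such that
\[
\Reg(T)\ge\tfrac1{80}\min\big\{\sqrt{T/\rho},\;T^{2/3}\big\}.
\]
\end{theorem}
\begin{proof}
An algorithm can simulate delays, so we may assume that there are none. Let $\epsilon=\frac1{20}\min\{(\rho T)^{-1/2},T^{-1/3}\}$. The distributions $P_\pm$ give the examples $(1,1)$, $(1,2)$, $(1,3)$ and $(-1,2)$ the probabilities $\frac58$, $\frac18\pm\epsilon$, $\frac18\mp\epsilon$ and $\frac18$.

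A weight matrix is now a vector $\w\in\mathbb{R}^K$. Call its losses on the four examples $h$, $l_2$, $l_3$ and $u$. For $k\in\{2,3\}$, we have $h\ge1-w(1)+w(k)$ and $l_k\ge1-w(k)+w(1)$. Also $u\ge1+w(2)-w(3)$. Adding these inequalities gives
\[
l_2\ge2-h,\qquad l_3\ge2-h,\qquad l_2+u\ge3-h.
\]
In particular, $l_2\ge2-h+(1-u)^+$. The expected losses of $\w$ under $P_+$ and $P_-$ therefore satisfy
\begin{align*}
\tfrac58h+\tfrac18(l_2+u)+\epsilon l_2+(\tfrac18-\epsilon)l_3&\ge\tfrac58+\tfrac38h+\epsilon(1-u)^+,\\
\tfrac58h+(\tfrac18-\epsilon)(l_2+u)+\epsilon u+(\tfrac18+\epsilon)l_3&\ge\tfrac58-\epsilon+\tfrac38h+\epsilon u.
\end{align*}
The comparator $\e_1$ has losses $(0,2,2,1)$, with mean $\frac58$ under $P_+$. The comparator $\e_1-\e_2$ has losses $(0,3,2,0)$, with mean $\frac58-\epsilon$ under $P_-$. Let $\Reg_\pm$ be the regrets against these comparators, and let $h_t,u_t$ be the values of $h,u$ at $\W_t$. The matrix $\W_t$ is independent of $(\x_t,y_t)$, and $(1-u_t)^++\min\{1,u_t\}=1$. Hence
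\begin{equation}\label{eq:two}
\Reg_+\ge\tfrac38\,\E_+\sum_{t=1}^Th_t,\qquad\Reg_++\Reg_-\ge\epsilon T(1-\mathrm{TV}),
\end{equation}
where $\mathrm{TV}$ is the total variation distance between the two laws of the algorithm's choices and observations.

The law of $\x_t$ is the same under $P_+$ and $P_-$. The law of the feedback differs only when $\x_t=1$ and $\tilde y_t\in\{2,3\}$. It is then Bernoulli with mean $(1\pm8\epsilon)/7$, and the divergence in either direction is at most $(16\epsilon/7)^2/(\frac1{14}\cdot\frac{13}{14})\le80\epsilon^2$. If $h_t<1$, label $1$ is the only maximizer for $\x_t=1$. So round $t$ is of this kind with conditional probability at most $2\rho+h_t$.

Suppose that both regrets are less than $\epsilon T/4$. By the chain rule and (\ref{eq:two}), the total divergence from $P_+$ to $P_-$ is at most
\[
80\epsilon^2\big(2\rho T+\tfrac83\Reg_+\big)\le160\epsilon^2\rho T+\tfrac{160}3\epsilon^3T\le\tfrac12.
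\]
Pinsker's inequality gives $\mathrm{TV}\le\frac12$, which contradicts (\ref{eq:two}).
\end{proof}

An algorithm of this kind that always predicts a maximizer has $\rho=0$, and hence regret $\Omega(T^{2/3})$. The sampling rule of Delaytron has $\rho=\gamma/K$. With that rule, the term $\sqrt{KT/\gamma}$ is necessary for $\gamma\ge KT^{-1/3}$, and $\Reg(T)+\gamma T=\Omega(T^{2/3})$ for every $\gamma$.

We finish with a matching efficient algorithm. It samples $\tilde y_t$ from $P_t(k)=(1-\gamma)\I[k=\hat y_t]+\gamma/K$, where $\hat y_t$ maximizes $\W_t\x_t$, as Delaytron does. The mean of the update in \cite{delaytron} is the Perceptron update. It vanishes whenever $\hat y_t=y_t$, even if the hinge loss is positive, so we use a subgradient instead.

In the rest of this section, $\alpha_t=\I[l_H(\W_t\x_t,y_t)>0]$ and $N=\E\sum_t\alpha_t$. Let $\G_t=\alpha_t(\e_k-\e_{y_t})\x_t^\top$, where $k$ has the highest score among the labels other than $y_t$. Set
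\[
\tilde\G_t=\frac{\I[\tilde y_t=y_t]}{P_t(y_t)}\,\G_t,\qquad\W_t=-\eta\sum_{s:\,s+d_s\le t}\tilde\G_s.
\]
The first bound below is the hinge loss counterpart of the additive bound in \cite{shibukawa}.

\begin{theorem}\label{thm:ogd}
For every $\W$, this algorithm satisfies
\[
\Reg(T)\le\frac{\|\W\|_F^2}{2\eta}+\eta R^2\Big(\frac{KT}\gamma+2\sum_{t=1}^T\min\{d_t,T\}\Big).
\]
Suppose also that all $d_t\le d$ and $\eta R^2\lambda\le\frac12$, where $\lambda=K/\gamma+2d$. Then, with $L_H=\E\sum_tl_H(\W\x_t,y_t)$,
\[
\Reg(T)\le\frac{5\|\W\|_F^2}{2\eta}+4\eta R^2\lambda L_H .
\]
\end{theorem}
\begin{proof}
Let $\W_t'=-\eta\sum_{s<t}\tilde\G_s$. Expanding $\|\W'_{t+1}-\U\|_F^2$ and summing gives, for every $\U$,
\[
\sum_t\langle\tilde\G_t,\W_t'-\U\rangle\le\frac{\|\U\|_F^2}{2\eta}+\frac\eta2\sum_t\|\tilde\G_t\|_F^2 .
\]
We have $\E\|\tilde\G_t\|_F^2\le2R^2(K/\gamma)\E\alpha_t$. The difference $\W_t-\W_t'$ is $\eta$ times the sum of $\tilde\G_s$ over the undelivered rounds $s<t$. Let $m_t$ be their number. Given the randomness of the delivered rounds, these matrices and $\tilde\G_t$ are independent, with means $\G_s$ and $\G_t$. So $\E\langle\tilde\G_t,\W_t-\W_t'\rangle\le2\eta R^2m_t\E\alpha_t$.

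Next, $l_H(\W_t\x_t,y_t)=\alpha_t+\langle\G_t,\W_t\rangle$ and $l_H(\W\x_t,y_t)\ge\alpha_t+\langle\G_t,\W\rangle$. Taking $\U=\beta\W$ with $\beta\in\{1,2\}$, we obtain
\[
\hat L+(\beta-1)N-\beta L_H\le\frac{\beta^2\|\W\|_F^2}{2\eta}+\eta R^2\,\E\sum_t\alpha_t\Big(\frac K\gamma+2m_t\Big).
\]
The first claim follows from $\beta=1$ and $\sum_tm_t\le\sum_t\min\{d_t,T\}$. Under the extra assumptions, the last term is at most $\eta R^2\lambda N\le N/2$. Then $\beta=2$ gives $N\le4L_H+4\|\W\|_F^2/\eta$. Substituting this into the case $\beta=1$ gives the second claim.
\end{proof}

\section{Conclusion and Future Work}
We have shown that a learner which always predicts a label of highest score can achieve hinge loss regret $\tilde{\mathcal{O}}(B\sqrt{KT+\sum_td_t})$ under delayed bandit feedback. It needs no tuning, pays a constant for each missing sample and adapts to the loss of the comparator. For equal delays, the bounds are optimal up to logarithmic factors. The trade-off in $\gamma$ that appears for Delaytron is a consequence of fixing the weight matrix before the example is seen.

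Our results are theoretical, and three questions remain open. First, Majoritron integrates over $K\times p$ matrices, and we do not know whether its guarantee can be met in polynomial time. Second, a factor of order $\sqrt{\ln K}\ln T$ separates Theorems~\ref{thm:main} and~\ref{thm:lower}. Third, the environment in Theorem~\ref{thm:lower} reacts to delivered feedback, so a better dependence on $K$ may be possible for sequences fixed in advance.

\end{document}
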